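# Halving the Number of Neurons for Generic Quadratic Programs With Independent Constraints, and Limits on Further Reduction

Claude

*Autonomous unpublished manuscript*

***Abstract*—The simplified dual neural network solves a strictly convex quadratic program with $p$ inequality constraints by using $p$ neurons (state variables). This paper studies how few neurons are needed when the constraints are linearly independent and the data are generic. A network with $\lceil p/2\rceil$ neurons and at most $5p$ rectifiers in four stages is designed and shown to converge globally and exponentially to the exact solution. Lower bounds are then proved for exact networks whose equilibrium is a continuous piecewise linear function of the cost vector. Whatever the state equation, $(1/2-o(1))p$ neurons are necessary in two classes of networks. In the first, the output equation has one stage of $2^{o(p)}$ rectifiers. In the second, the equilibrium is affine in the cost vector and the primal–dual solution, and the output equation has $N$ rectifiers in $L$ stages with $L\ln N=o(p)$. The new network belongs to both classes. If the whole network has one stage of $2^{o(p)}$ rectifiers, as the simplified dual network does, then $(1-o(1))p$ neurons are necessary.**

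***Index Terms*—Architecture complexity, global exponential stability, lower bounds, matrix rigidity, quadratic programming, recurrent neural networks.**

## I. Introduction

Quadratic programs with changing data have to be solved in real time in robot control, signal processing, and communications. Since the work of Tank and Hopfield [2], recurrent neural networks have been designed for this purpose. The weights are computed beforehand, the changing data are applied as inputs, and the solution is read from the steady state. Each neuron, that is, each state variable, requires an integrator. The number of neurons is therefore the usual measure by which designs are compared.

For a problem with $n$ variables, $m$ equality constraints, and $p$ two-sided inequality constraints, this number has been lowered several times. As tabulated in [1], the Lagrange network [3] has $n+m+4p$ neurons, the primal–dual network [4] has $n+m+2p$, and the dual network [5] has $m+p$. The simplified dual network of Liu and Wang [1] has $p$. Later models use $n$ neurons with hard-limiting activations [6], or modify a dual network so that it converges in finite time [7]. Larger savings have been obtained for special problems [8], and a single neuron suffices for the $k$-winners-take-all (KWTA) operation [8], [9].

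These results leave two questions. Does a general problem require one neuron for each independent inequality constraint? If not, can the reduction continue as far as it does for KWTA? This paper answers them for generic problems with linearly independent constraints, within broad classes of piecewise linear networks.

1. There is a globally exponentially convergent network with $\lceil p/2\rceil$ neurons and at most $5p$ rectifiers (Theorem 1).
2. Suppose that the steady state is an affine function of the input and the primal–dual solution, as in [1] and [4]–[6]. If the output equation has $N$ rectifiers in $L$ stages, then $p/2-O((Lp^2\ln N)^{1/3})$ neurons are necessary, regardless of the dynamics (Theorem 2).
3. Suppose only that the steady state is continuous and piecewise linear in the input. If the output equation has one stage of $N$ rectifiers, then $p/2-O((p^2\ln N)^{1/3})$ neurons are necessary. If the whole network consists of one such stage, then $p-O((p^2\ln N)^{1/3})$ are necessary (Theorem 3, which also covers more stages).

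Thus the simplified dual network is asymptotically optimal among one-stage networks of subexponential size, while nesting a few activations removes half of its neurons. Some bound on $N$ is unavoidable, because a large enough feedforward network computes any continuous piecewise linear map [10].

The closest lower bounds known to us concern other models. Minimal lifting theorems [11], [12] bound the memory of splitting methods that evaluate each of several black-box resolvents once per iteration. Here the weights may depend arbitrarily on the problem, and a constraint may be served by many activation units. The bounds in [13] and [14] concern feedforward networks.

Several of our tools are borrowed. The design combines an elimination in the spirit of Kron's tearing method [15], the D-gap function [16], [17], and the minmod limiter of numerical fluid dynamics [18]. The lower bounds adapt the restriction method of circuit complexity [19] to the faces of the complementarity set. They combine it with a form of matrix rigidity [20], proved by a standard transcendence degree count (see [21]).

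Section II describes the network and the classes with which it is compared. Section III proves its convergence and gives an example. Section IV proves the lower bounds, and Section V contains concluding remarks.

## II. Model Description

Consider the problem

$$\text{minimize}\quad \tfrac12x^\top Wx+c^\top x\qquad\text{subject to}\quad Ax=b,\quad l\le Ex\le h \tag{1}$$

where $W\in\mathbb R^{n\times n}$ is symmetric positive definite, $A\in\mathbb R^{m\times n}$, $E\in\mathbb R^{p\times n}$, and $p\ge2$. Throughout the paper, the $m+p$ rows of $A$ and $E$ are linearly independent, $l_i<h_i$, and at least one of $l_i,h_i$ is finite. Following [1], put

$$M=W^{-1}-W^{-1}A^\top(AW^{-1}A^\top)^{-1}AW^{-1},\qquad s=W^{-1}A^\top(AW^{-1}A^\top)^{-1}b-Mc .$$

Let $K=EME^\top$ and $q=Es$. The matrix $K$ is positive definite. Let $g$ denote the componentwise projection onto $[l,h]$; the same symbol is used for subvectors. The optimality conditions reduce to

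$$v=Ku+q,\qquad v=g(v-u). \tag{2}$$

They have a unique solution $(v^*,u^*)$, and the optimal solution is $x^*=ME^\top u^*+s$, with $Ex^*=v^*$. The simplified dual network is

$$\epsilon\frac{du}{dt}=g(Ku+q-u)-Ku-q,\qquad x=ME^\top u+s. \tag{3}$$

A symmetric matrix is called *generic* if its entries on and above the diagonal are algebraically independent over $\mathbb Q$. Problem (1) is *generic* if $K$ is. For fixed $W$ and $A$, the polynomial map $E\mapsto EME^\top$ takes every positive definite value. Hence (1) is generic for almost every $E$.

The new design uses the fact that the single number $v_i-u_i$ determines both $v_i$ and $u_i$ in (2). Half of these numbers therefore give $p$ of the $2p$ unknowns, and the $p$ linear equations can give the rest.

Partition $\{1,\dots,p\}$ into nonempty sets $R$ and $T$ such that

$$B:=K_{RT}\ \text{ has full column rank.} \tag{4}$$

For a generic problem, every partition with $|R|=\lceil p/2\rceil$ satisfies (4). Let $B^+=(B^\top B)^{-1}B^\top$. From the state $y\in\mathbb R^{|R|}$, form the signals

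$$\begin{aligned}
v_R&=g(y), & u_R&=v_R-y, & \rho&=v_R-K_{RR}u_R-q_R,\\
u_T&=B^+\rho, & e&=\rho-Bu_T, & v_T&=B^\top u_R+K_{TT}u_T+q_T .
\end{aligned} \tag{5}$$

The violation of the remaining conditions is measured by

$$r=v_T-g(v_T-u_T),\qquad r'=v_T-g(v_T-u_T/2), \tag{6}$$

and is fed back through

$$a=2r'-r,\quad \beta=r-r',\quad \alpha=e+(B^+)^\top(K_{TT}a+\beta),\quad \gamma=K_{RR}\alpha-Ba. \tag{7}$$

Let $\mu_i$ be the median of $0,\alpha_i,\gamma_i$. It is zero when $\alpha_i\gamma_i\le0$, and otherwise equals whichever of $\alpha_i,\gamma_i$ is smaller in magnitude. With a time constant $\epsilon>0$, the proposed network is given by:

- state equation

$$\epsilon\frac{dy}{dt}=-\mu \tag{8}$$

- output equation

$$x=ME^\top u+s. \tag{9}$$

To compare it with other possible designs, we need two definitions. All piecewise linear maps below are continuous and have finitely many affine pieces.

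*Definition 1:* A *circuit* consists of *units* arranged in *stages*. A unit outputs $f_+=\max(0,f)$, where its input $f$ is an affine function of the circuit inputs and of the outputs of earlier stages. The circuit outputs are affine functions of the circuit inputs and all unit outputs. The weights are arbitrary real numbers.

A scalar piecewise linear activation with $k$ breakpoints costs $k$ units in one stage.

*Definition 2:* A *network with $d$ neurons* is a system

$$\epsilon\frac{dy}{dt}=F(c,y),\qquad x=G(c,y),\qquad y\in\mathbb R^d,$$

with input $c\in\mathbb R^n$. The maps $F$ and $G$ may depend in any way on $W,A,b,E,l,h$. The network is *exact* if every equilibrium has output $x^*(c)$, and some piecewise linear map $y^*(c)$ gives an equilibrium for every $c$. It has *linear states* if $y^*(c)$ can be chosen as an affine function of $(c,x^*(c),u^*(c))$.

*Remark 1:* If $F$ is a circuit and each input has exactly one equilibrium, then $y^*$ is automatically continuous and piecewise linear. Indeed, the zero set of $F$ is a finite union of polyhedra, each of which is then the graph of an affine map on a closed polyhedron.

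Network (3) has at most $2p$ units in one stage. In the proposed network, (5) and (6) take two stages, with at most $2|R|$ and $4|T|$ units. Two more stages with $3|R|$ units in total give

$$\mu=\big(\alpha-(\alpha-\gamma)_+\big)_+-\big(-\gamma-(\alpha-\gamma)_+\big)_+ .$$

There are at most $5p$ units, and the output equation uses only the first stage. The data $b,l,h$ enter as biases, so they can be supplied as inputs along with $c$. Table I compares the numbers of neurons; note that $n\ge m+p$ under our assumptions.

**TABLE I. Numbers of Neurons for a Generic Problem (1)**

| Network | Neurons | Reference |
|---|---|---|
| Lagrange | $n+m+4p$ | [3] |
| Primal–dual | $n+m+2p$ | [4] |
| Hard-limiting | $n$ | [6] |
| Dual | $m+p$ | [5] |
| Simplified dual | $p$ | [1] |
| Network (8), (9) | $\lceil p/2\rceil$ | this paper |

## III. Convergence Analysis

For $i\in T$ and $k=1,2$, define

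$$\psi_{ik}(v_i,u_i)=\max_{l_i\le\zeta\le h_i}\Big\{u_i(v_i-\zeta)-\frac k2(v_i-\zeta)^2\Big\},\qquad \varphi_i=\psi_{i1}-\psi_{i2}.$$

The function $\varphi_i$ is a scalar D-gap function. The first lemma collects known properties of it [16], [17], with a proof for completeness.

*Lemma 1:* The function $\varphi_i$ is continuously differentiable, with $\partial\varphi_i/\partial v_i=a_i$ and $\partial\varphi_i/\partial u_i=\beta_i$. Moreover,

$$a_i\beta_i\ge0,\qquad r_i^2/8\le (r_i')^2/2\le\varphi_i\le r_i^2/2 .$$

*Proof:* Omit the index $i$. Completing the square gives

$$\psi_k=\frac{u^2}{2k}-\frac k2\operatorname{dist}^2(v-u/k,[l,h]),$$

with maximizer $g(v-u/k)$. The gradients of $\psi_1$ and $\psi_2$ in $(v,u)$ are thus $(u-r,r)$ and $(u-2r',r')$, which gives the derivatives. Inserting each maximizer into the other maximization gives $(r')^2/2\le\varphi\le r^2/2$.

The projection satisfies $(\zeta-g(\zeta))(g(\zeta)-\zeta')\ge0$ for $\zeta'\in[l,h]$. Hence

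$$(r'-u/2)(r-r')\ge0,\qquad (r-u)(r'-r)\ge0 .$$

Twice the first inequality plus the second is $a\beta\ge0$. Since $r=a+2\beta$ and $r'=a+\beta$, it follows that $|r|\le2|r'|$. □

Let $\kappa_1$ and $\kappa_2$ be the smallest and largest eigenvalues of $K$. Put $y^*=v_R^*-u_R^*$ and

$$V(y)=\tfrac12\|e\|^2+\sum_{i\in T}\varphi_i(v_i,u_i).$$

*Lemma 2:* Under (4), $y^*$ is an equilibrium of (8) with output $x^*$. There are constants $C_1,C_2>0$, independent of $c,b,l,h$, such that

$$C_1\|y-y^*\|^2\le V(y)\le C_2\|y-y^*\|^2 .$$

*Proof:* At $y^*$, (2) and (5) give $v_R=v_R^*$, $u_R=u_R^*$, and $\rho=Bu_T^*$. Thus $(v,u)=(v^*,u^*)$, $e=0$, and $r=0$. By Lemma 1, $r'=0$, so $\mu=0$. The upper bound follows from Lemma 1, since $e$ and $r$ are Lipschitz in $y$ with constants independent of $c,b,l,h$.

For the lower bound, extend $e$ and $r$ by zeros to $\hat e,\hat r\in\mathbb R^p$. By (5), $v=Ku+q+\hat e$. With $\zeta=v-u$, put

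$$\tilde v=v-\hat r=g(\zeta),\qquad \tilde u=u-\hat r=g(\zeta)-\zeta .$$

The pair $(v^*,u^*)$ has the same form with $\zeta=v^*-u^*$. Componentwise, $g(\zeta)$ is nondecreasing and $g(\zeta)-\zeta$ is nonincreasing. Therefore $(\tilde v-v^*)^\top(\tilde u-u^*)\le0$. Substituting

$$\tilde v-v^*=K(\tilde u-u^*)+(K-I)\hat r+\hat e$$

gives $\kappa_1\|\tilde u-u^*\|\le\|(K-I)\hat r+\hat e\|$. Thus $\|u-u^*\|$, $\|v-v^*\|$, and $\|y-y^*\|$ are at most a constant times $\|e\|+\|r\|$. Lemma 1 completes the proof. □

*Theorem 1:* Suppose that (4) holds. Then $y^*$ is the only equilibrium of (8), and every trajectory satisfies

$$\|y(t)-y^*\|+\|x(t)-x^*\|\le C_3\exp(-\nu t/\epsilon)\,\|y(0)-y^*\|,\qquad \nu=\frac{\kappa_1^2}{(1+\kappa_2^2)\big(1+(1+2\kappa_2)^2\big)},$$

where $C_3$ is independent of $c,b,l,h$. In particular, every generic problem (1) has an exact, globally exponentially convergent network with linear states and $\lceil p/2\rceil$ neurons.

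*Proof:* The right side of (8) is globally Lipschitz, so trajectories exist for all time. Regard $V$ as a function of independent variables $(v_R,u_R)$. It is continuously differentiable, and (5), (7), and Lemma 1 give

$$dV=\alpha^\top d\rho+(Ba)^\top du_R=\alpha^\top dv_R-\gamma^\top du_R .$$

Along a trajectory, $v_R$ and $u_R$ are locally Lipschitz in $t$. For almost every $t$ and each $i\in R$, there is $\chi_i\in[0,1]$ with $\dot v_i=\chi_i\dot y_i$ and $\dot u_i=(\chi_i-1)\dot y_i$. Since $\alpha_i\mu_i\ge\mu_i^2$ and $\gamma_i\mu_i\ge\mu_i^2$,

$$\epsilon\frac{dV}{dt}=-\sum_{i\in R}\big(\chi_i\alpha_i+(1-\chi_i)\gamma_i\big)\mu_i\le-\|\mu\|^2. \tag{10}$$

It remains to bound $\|\mu\|$ from below. Define $\omega\in\mathbb R^p$ by $\omega_R=\alpha$ and $\omega_T=-a$. Because $B^\top e=0$ and $B^+B=I$, (7) gives

$$(K\omega)_R=\gamma,\qquad (K\omega)_T=\beta .$$

Hence $\|\gamma\|,\|\beta\|\le\kappa_2\|\omega\|$ and

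$$\alpha^\top\gamma=\omega^\top K\omega+a^\top\beta\ge\kappa_1\|\omega\|^2 .$$

On the other hand, $\alpha_i\gamma_i\le|\mu_i|(\alpha_i^2+\gamma_i^2)^{1/2}$, so $\alpha^\top\gamma\le(1+\kappa_2^2)^{1/2}\|\mu\|\|\omega\|$. Consequently,

$$\|\mu\|^2\ge\frac{\kappa_1^2}{1+\kappa_2^2}\|\omega\|^2. \tag{11}$$

The two terms of $\alpha$ in (7) are orthogonal, so $\|e\|\le\|\omega\|$. Also $\|r\|=\|a+2\beta\|\le(1+2\kappa_2)\|\omega\|$. By Lemma 1,

$$2V\le\big(1+(1+2\kappa_2)^2\big)\|\omega\|^2. \tag{12}$$

Combining (10)–(12), we get $\epsilon\,dV/dt\le-2\nu V$ almost everywhere. The theorem follows from Lemma 2 and the Lipschitz continuity of the output. □

The saving is in integrators. The network uses more activation units than (3), and its weights and $C_3$ can be large when $B$ is nearly rank deficient. The rate $\nu$ depends only on $\kappa_1$ and $\kappa_2$.

*Example 1:* For the four-variable problem in [1, Sec. III], direct calculation gives

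$$K=\frac1{1719}\begin{bmatrix}80&-156\\-156&648\end{bmatrix},\qquad q=\frac1{1719}\begin{bmatrix}1\\1803\end{bmatrix},$$

with $l=(-\infty,-2)$ and $h=(-1,4)$. Condition (4) holds for $R=\{1\}$, so one neuron suffices. Equation (5) gives

$$v_1=\min(y,-1),\qquad u_1=v_1-y,\qquad u_2=(80u_1+1-1719v_1)/156 .$$

The state converges to $y^*=20.5$, where $u^*=(-21.5,0)$, $v^*=(-1,3)$, and $x^*=(0.5,-0.5,1.5,0)$. The optimal value is $8$. (The point printed in [1] is feasible but has value $62$.)

## IV. Lower Bounds on Architecture Complexity

In this section, (1) is generic and an exact network with $d$ neurons is given. "The circuit" is a circuit with at most $N$ units and $L$ stages, where $N\ge2$ and $L\ge1$, that computes $G$ or computes both $F$ and $G$.

The proofs move the input onto successively larger faces of the complementarity set. Each move settles one constraint and makes some units linear. Units that respond to many constraints are removed quickly, and rigidity limits the number of independent units that respond to few.

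### A. Local Reformulation

Changing the signs of rows of $E$ preserves genericity, so assume that every $l_i$ is finite. Choose $x_0$ with $Ax_0=b$ and $Ex_0=l$, and consider the inputs

$$c(z)=-Wx_0-E^\top K^{-1}z,\qquad z\in\mathbb R^p .$$

Then $q=l+z$. For small $z$ the upper bounds are inactive. With $w=v-l$, (2) becomes

$$Q\xi=z,\qquad \xi=(w,u)\ge0,\qquad w^\top u=0,\qquad\text{where } Q=[\,I,\ -K\,].$$

Index the coordinates of $\xi$ by $j\in\{1,\dots,2p\}$, with unit vectors $\mathbf e_j$. The coordinates $w_i$ and $u_i$ are *partners*, and $\bar j$ denotes the partner of $j$. Let $C$ be a set of indices containing no two partners. An index $j$ is *free* if neither $j$ nor $\bar j$ belongs to $C$. There are $p_C=p-|C|$ free pairs. Define

$$X_C=\{\xi\in\mathbb R^{2p}:\ \xi_{\bar j}=0\ \text{for } j\in C;\quad \xi_j\ge0\ \text{and}\ \xi_j\xi_{\bar j}=0\ \text{for free } j\}.$$

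For free $j$, a vector $\xi$ lies in $X_{C\cup\{j\}}$ exactly when $\mathbf e_j+\delta\xi\in X_C$ for all small $\delta>0$.

A *local model at $C$* has two parts. The first is a positively homogeneous piecewise linear map $\eta:X_C\to\mathbb R^{p+d}$ whose first $p$ components are $Q\xi$. The second is a circuit without biases, with input $\theta=(z,y)\in\mathbb R^{p+d}$ and output $\hat G$, such that

$$\hat G(\eta(\xi))=\xi\qquad(\xi\in X_C). \tag{13}$$

When the given circuit also computes $F$, the model has a further output $\hat F$ with

$$\hat F(\eta(\xi))=0\quad(\xi\in X_C),\qquad \hat F(\theta)=0\ \Longrightarrow\ \hat G(\theta)\in X_C. \tag{14}$$

Local models are obtained by directional differentiation. A piecewise linear map $f$ satisfies $f(\theta_0+\delta\theta)=f(\theta_0)+\delta f'(\theta)$ for all small $\delta>0$. Its derivative $f'$ at $\theta_0$ is positively homogeneous and piecewise linear, and the chain rule holds. To differentiate a circuit, delete the biases and keep the units whose input at $\theta_0$ is zero. Replace each other unit by the identity or by zero, according to the sign of its input, and absorb it into the weights. The units that remain are called *live*. They keep their stage numbers.

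Start with the maps

$$\xi\mapsto\big(Q\xi,\ y^*(c(Q\xi))\big),\qquad (z,y)\mapsto\big(Ex-l,\ K^{-1}(Ex-l-z)\big),\qquad (z,y)\mapsto F(c(z),y),$$

where $x=G(c(z),y)$. The third map is included only when the circuit computes $F$. By exactness, these maps satisfy (13) and (14) for small $\xi\in X_\varnothing$ and small $z$. Differentiating at $\xi=0$ and at its image gives a local model at $\varnothing$.

Given a local model at $C$ and a free index $j$, differentiate $\eta$ at $\mathbf e_j$ and the circuit at $\eta(\mathbf e_j)$. This is called *restriction at $j$*. It gives a local model at $C\cup\{j\}$. The identities in (13) and (14) follow from the chain rule. For the implication, $\hat F'(\theta)=0$ gives $\hat F(\eta(\mathbf e_j)+\delta\theta)=0$, and hence $\mathbf e_j+\delta\hat G'(\theta)\in X_C$, for small $\delta>0$.

All models below arise from the initial one by restrictions. If the network has linear states, then $\eta$ is given by a linear map on $\mathbb R^{2p}$, and restrictions do not change that map.

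The input of a live unit $k$ is a linear form $\lambda_k(\theta)$, called its *direct form*, plus a combination of the outputs of earlier live units. Let $\Lambda_\ell$ be the span of the direct forms of the live units in stages $1,\dots,\ell$, with $\Lambda_0=\{0\}$. Let $\Lambda_\ell^\perp$ be its common zero set. By induction on the stage,

$$\theta\in\Lambda_\ell^\perp\iff\text{all live units in stages }1,\dots,\ell\text{ have zero input at }\theta. \tag{15}$$

*Lemma 3:* Under restriction at $j$, the direct form of a surviving unit of stage $\ell$ changes by an element of $\Lambda_{\ell-1}$. The new space $\Lambda'_\ell$ satisfies

$$\Lambda_\ell'\subseteq\{\lambda\in\Lambda_\ell:\ \lambda(\eta(\mathbf e_j))=0\}.$$

*Proof:* Absorbing units adds to a direct form only combinations of direct forms from earlier stages. This proves the first assertion and $\Lambda'_\ell\subseteq\Lambda_\ell$. Let $f$ be the input of a surviving unit, and let $\theta_0=\eta(\mathbf e_j)$. By homogeneity, $f'(\theta_0)=f(\theta_0)=0$. Now apply (15) to the new circuit. □

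The *profile* of a linear form $\lambda$ is the vector $(\lambda(\eta(\mathbf e_j)))_{j\text{ free}}$. The profile of a live unit is that of its direct form. Stage $\ell$ is *exposed* if every form in $\Lambda_{\ell-1}$ has zero profile. By (15), restriction at $j$ removes a unit of an exposed stage exactly when its profile is nonzero at $j$.

The next lemma bounds the number of free pairs that the live units can handle.

*Lemma 4:* In a local model at $C$:

(i) $p_C\le d+\dim\Lambda_L$;

(ii) $p_C\le d$ if the states are linear and every live unit has zero profile;

(iii) $p_C\le\dim\Lambda_L$ if the circuit also computes $F$.

*Proof:* Let $H_1$ be the coordinate subspace given by $C$ and the free $w$-coordinates. Let $H_2$ be the one given by $C$ and the free $u$-coordinates. Both have dimension $p$, and $\dim(H_1\cap H_2)=p-p_C$.

For $i=1,2$, choose a nonempty open subset of $H_i$, contained in $X_C$, on which $\eta$ equals a linear map $\eta_i$ and no unit input changes sign. Replacing the units by the identity or by zero according to these signs gives linear maps $\hat G_i$ and, in case (iii), $\hat F_i$. By linearity, the identities $\hat G_i\eta_i\xi=\xi$ and $\hat F_i\eta_i\xi=0$ extend to all $\xi\in H_i$. In particular, $\eta_i$ is injective. On $\Lambda_L^\perp$, all unit inputs vanish both in the circuit and in its linear versions. Thus $\hat G_i=\hat G$ and $\hat F_i=\hat F$ there.

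The space $Z=\eta_1(H_1)\cap\eta_2(H_2)$ has dimension at least $2p-(p+d)=p-d$. If $\theta=\eta_1\xi_1=\eta_2\xi_2$ belongs to $\Lambda_L^\perp$, then $\xi_1=\hat G(\theta)=\xi_2\in H_1\cap H_2$. Hence

$$\dim(Z\cap\Lambda_L^\perp)\le p-p_C ,$$

which proves (i). In case (ii), every form in $\Lambda_L$ vanishes at $\eta(\mathbf e_j)$ for free $j$ and, by Lemma 3, for $j\in C$. So $Z\subseteq\Lambda_L^\perp$, and (ii) follows.

In case (iii), consider the subspace of those $\xi\in H_1$ with $\eta_1\xi\in\Lambda_L^\perp$. Its dimension is at least $p-\dim\Lambda_L$. Each such $\xi$ has $\hat F(\eta_1\xi)=0$, so $\xi=\hat G(\eta_1\xi)\in X_C$ by (14). A linear subspace contained in $X_C$ has all free coordinates zero, and therefore has dimension at most $p-p_C$. □

### B. Rigidity and Removal of Units

*Lemma 5:* Let $K'$ be a generic symmetric matrix of order $p'$. Let $U\subseteq\mathbb R^{2p'}$ be spanned by at most $p'$ vectors that together have at most $\sigma$ entries outside $\{0,1\}$. If $U$ contains a $\tau$-dimensional subspace of the row space of $[\,I,\ -K'\,]$, then $\sigma\ge\tau(\tau+1)/2$.

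*Proof:* Choose a basis of $U$ among the spanning vectors. Relative to it, the subspace has a basis in reduced echelon form, which involves at most $\tau(p'-\tau)$ further numbers. Thus it has a basis matrix $[\,Y,\ -YK'\,]$, with $\operatorname{rank}Y=\tau$, whose entries lie in a field $\mathbb F$ of transcendence degree at most $\sigma+\tau(p'-\tau)$ over $\mathbb Q$.

After row operations over $\mathbb F$ and a permutation of indices, $Y=[\,I,\ Y_2\,]$. Partition $K'$ accordingly. The matrices $K'_{12}+Y_2K'_{22}$ and $K'_{11}+Y_2(K'_{12})^\top$ have entries in $\mathbb F$. So every entry of $K'$ lies in the field generated over $\mathbb F$ by the entries of $K'_{22}$. Comparing transcendence degrees,

$$\frac{p'(p'+1)}2\le\sigma+\tau(p'-\tau)+\frac{(p'-\tau)(p'-\tau+1)}2 ,$$

which is the assertion. □

*Lemma 6:* In a local model with $p_C\ge d+\tau$, the profiles of any $d+\tau$ linearly independent forms in $\Lambda_L$ have at least $\tau(\tau+1)/2$ nonzero entries in total.

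*Proof:* The span of these forms contains a $\tau$-dimensional space of forms $\pi^\top z$ that do not involve $y$. By Lemma 3, they satisfy $\pi^\top Q\mathbf e_j=0$ for all $j\in C$.

Let $S$ and $S'$ be the sets of constraints whose $u$-coordinate and $w$-coordinate, respectively, belong to $C$. Let $P$ be the set of remaining constraints. The conditions on $\pi$ are $\pi_{S'}=0$ and $(K\pi)_S=0$. Hence $\pi_P$ determines $\pi$, and the profile is

$$\pi_P^\top[\,I,\ -K'\,],\qquad K'=K_{PP}-K_{PS}K_{SS}^{-1}K_{SP}.$$

The matrix $K'$ is generic, because $K$ is recovered rationally from $K'$ and the entries outside $K_{PP}$. Apply Lemma 5 with $p'=p_C$ to the span of the given profiles. □

*Lemma 7:* Let $\tau$ be an integer with $\tau^3\ge4p^2\ln N$. Suppose that a local model has $\dim\Lambda_{\ell-1}=D$ and $p_C\ge D+d+2\tau$. Then at most $D+\tau$ restrictions lead to a model with $\dim\Lambda_\ell<d+\tau$.

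*Proof:* We perform $\tau$ rounds. In round $i$, as long as stage $\ell$ is not exposed, restrict at an index where the profile of some form in $\Lambda_{\ell-1}$ is nonzero. By Lemma 3, each such restriction lowers $\dim\Lambda_{\ell-1}$, so there are at most $D$ of them over all rounds. Once stage $\ell$ is exposed, record the number $n_k(i)$ of nonzero entries in the profile of each of its live units $k$. The round ends with one more restriction, chosen below. At least $d+\tau$ pairs are free throughout.

Define

$$\Psi_i=\sum_k\exp\Big(\frac{n_k(1)+\dots+n_k(i)}{2p}\Big),$$

where the sum is over the units of stage $\ell$ that are live after round $i$. Then $\Psi_0\le N$. If the last restriction of round $i$ is made at a uniformly random free index, unit $k$ survives with probability at most $1-n_k(i)/(2p)\le\exp(-n_k(i)/(2p))$. Some index therefore gives $\Psi_i\le\Psi_{i-1}$, and we choose it. Consequently, every unit of stage $\ell$ that survives all rounds satisfies

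$$\sum_{i=1}^\tau n_k(i)\le2p\ln N. \tag{16}$$

Suppose that $\dim\Lambda_\ell\ge d+\tau$ at the end. Choose $d+\tau\le p$ surviving units in stages $1,\dots,\ell$ whose final direct forms are independent. Let $\mathcal K$ be the set of those in stage $\ell$.

Consider these final forms in the model in which the numbers $n_k(i)$ were recorded. By Lemma 3, the forms from earlier stages belong to $\Lambda_{\ell-1}$ of that model, and so have zero profile. The final form of $k\in\mathcal K$ differs from its direct form in that model by an element of $\Lambda_{\ell-1}$. Its profile thus has $n_k(i)$ nonzero entries. Lemma 6 gives

$$\sum_{k\in\mathcal K}n_k(i)>\tau^2/2\qquad(i=1,\dots,\tau).$$

Summing over $i$ and using (16), we obtain $\tau^3/2<2p^2\ln N$, a contradiction. □

### C. Minimum Number of Neurons

*Theorem 2:* Let (1) be generic. Suppose that an exact network has linear states and $d$ neurons, and that its output equation is a circuit with at most $N\ge2$ units and $L\ge1$ stages. Then

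$$d>\frac p2-\frac32\Big\lceil(4Lp^2\ln N)^{1/3}\Big\rceil .$$

*Proof:* Let $\tau=\lceil(4Lp^2\ln N)^{1/3}\rceil$, and suppose that $2d+3\tau\le p$. Call a live unit *visible* if its profile is nonzero. Start from $C=\varnothing$. As long as a visible unit exists, let $\ell$ be the first stage containing one. This stage is exposed. Make one of two steps.

- *Sparse step.* If some visible unit of stage $\ell$ has at most $\tau^2/p$ nonzero entries in its profile, record its direct form and restrict at one of those entries.
- *Dense step.* Otherwise, restrict at an index that removes at least a fraction $\tau^2/(2p^2)$ of the visible units of stage $\ell$. Such an index exists by averaging over the at most $2p$ free indices.

We first count the dense steps. The map $\eta$ does not change. By Lemma 3, an exposed stage therefore stays exposed, and the profile of each of its surviving units changes only by deletion of two entries. Thus $\ell$ never decreases, and no unit of an exposed stage becomes newly visible. Since $\tau\le p$ and $N\ge2$, the number of dense steps is at most

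$$L\Big(1+\frac{2p^2\ln N}{\tau^2}\Big)\le\frac{4Lp^2\ln N}{\tau^2}\le\tau .$$

We next show that there are fewer than $d+\tau$ sparse steps. Otherwise, stop just after sparse step number $d+\tau$, so that $|C|\le d+2\tau$. Each recorded form vanishes at $\eta(\mathbf e_j)$ for all earlier choices of $j$, but not for the index chosen in its own step. The recorded forms are therefore independent.

For a recorded form $\lambda$, regard $\lambda\circ\eta$ as a row vector in $\mathbb R^{2p}$. It is the sum of a vector with at most $\tau^2/p$ nonzero entries and a vector supported on the partners of $C$. Let $U$ be spanned by these $d+\tau$ sparse vectors and the vectors $\mathbf e_{\bar j}$, $j\in C$. There are at most $2d+3\tau\le p$ spanning vectors. They have at most $(d+\tau)\tau^2/p\le\tau^2/2$ entries outside $\{0,1\}$.

The span of the recorded forms contains a $\tau$-dimensional space of forms $\pi^\top z$. Their images $\pi^\top Q$ make up a $\tau$-dimensional subspace of the row space of $[\,I,\ -K\,]$ inside $U$. This contradicts Lemma 5.

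The process thus ends with no visible unit and $|C|<d+2\tau$. Then $p_C>d$, contrary to Lemma 4(ii). □

*Theorem 3:* Let (1) be generic, and consider any exact network with $d$ neurons. Let $N\ge2$, $L\ge1$, and $\tau=\lceil(4p^2\ln N)^{1/3}\rceil$.

(i) If the output equation is a circuit with at most $N$ units and $L$ stages, then $d>p/(L+1)-2\tau$.

(ii) If the state and output equations together form such a circuit, then $d>p/L-2\tau$.

*Proof:* If either bound fails, then $p\ge L(d+2\tau)$. Apply Lemma 7 to the stages $\ell=1,\dots,L$ in turn. The first application has $D=0$ and uses at most $\tau$ restrictions. Each later one has $D<d+\tau$ and uses at most $d+2\tau$. Its hypothesis holds because, before stage $\ell\ge2$,

$$p_C\ge p-\tau-(\ell-2)(d+2\tau)\ge2d+3\tau .$$

We arrive at a model with

$$\dim\Lambda_L<d+\tau,\qquad p_C\ge p-L(d+2\tau)+d+\tau .$$

In case (ii), this gives $p_C>\dim\Lambda_L$, contrary to Lemma 4(iii). In case (i), failure of the bound means $p\ge(L+1)(d+2\tau)$. Then $p_C>d+\dim\Lambda_L$, contrary to Lemma 4(i). □

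Together with Theorem 1 and network (3), these bounds give the following.

*Corollary 1:* Let $p\to\infty$, and allow at most $N$ units in the circuit, where $N\ge2p$. For generic problems (1), the least number of neurons in a globally convergent exact network is

- $(1-o(1))p$ if the whole network has one stage and $\ln N=o(p)$;
- $(1/2+o(1))p$ if the output equation has one stage and $\ln N=o(p)$;
- $(1/2+o(1))p$ if the states are linear and the output equation has at most $L\ge1$ stages, with $L\ln N=o(p)$.

*Remark 2:* Theorems 2 and 3(i) use only the identity $G(c,y^*(c))=x^*(c)$ and the stated form of $y^*$. They therefore apply equally to discontinuous, delayed, and discrete-time state equations. Theorem 3(ii) uses $F$ only through its zero set. It still applies when the right side of (3) is passed through a further nonlinearity that vanishes only at zero.

*Remark 3:* The bounds are not peculiar to transcendental data. Genericity enters only through the conclusion of Lemma 5, applied to finitely many sign changes and Schur complements of principal submatrices of $K$. For fixed $p$, the set of $K$ for which one of these conclusions fails is semialgebraic over $\mathbb Q$, by the Tarski–Seidenberg theorem. It contains no generic matrix, so it lies in the zero set of a nonzero polynomial. Theorems 2 and 3 thus hold on an open dense set of positive definite matrices of full measure.

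*Remark 4:* In the KWTA problem of [1], $K$ is a multiple of the identity plus a matrix of rank one, and the single-neuron model of [8] exploits this structure. Lemma 5 expresses the absence of such sparse-plus-low-rank structure in a generic matrix. By Corollary 1, no comparable reduction is possible for generic problems within the three classes above.

## V. Concluding Remarks

For generic strictly convex quadratic programs with linearly independent constraints, a network with $\lceil p/2\rceil$ neurons has been constructed and proved to converge globally and exponentially to the exact solution. Under the size conditions of Corollary 1, this number is asymptotically optimal among exact networks with linear states, and among exact networks with a one-stage output equation. The $p$ neurons of the simplified dual network are asymptotically optimal among exact one-stage networks of subexponential size.

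For networks that combine a nonlinear state encoding with $L\ge2$ output stages, only the bound of Theorem 3 is proved, and it remains open whether $p/2$ is still the limit. Problems with dependent constraints and networks that give approximate solutions are not covered by these results.

## References

[1] S. Liu and J. Wang, "A simplified dual neural network for quadratic programming with its KWTA application," *IEEE Trans. Neural Netw.*, vol. 17, no. 6, pp. 1500–1510, 2006.

[2] D. W. Tank and J. J. Hopfield, "Simple neural optimization networks: An A/D converter, signal decision circuit, and a linear programming circuit," *IEEE Trans. Circuits Syst.*, vol. CAS-33, no. 5, pp. 533–541, 1986.

[3] S. Zhang and A. G. Constantinides, "Lagrange programming neural networks," *IEEE Trans. Circuits Syst. II*, vol. 39, no. 7, pp. 441–452, 1992.

[4] Y. Xia, "A new neural network for solving linear and quadratic programming problems," *IEEE Trans. Neural Netw.*, vol. 7, no. 6, pp. 1544–1547, 1996.

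[5] Y. Zhang and J. Wang, "A dual neural network for convex quadratic programming subject to linear equality and inequality constraints," *Phys. Lett. A*, vol. 298, pp. 271–278, 2002.

[6] Q. Liu and J. Wang, "A one-layer recurrent neural network with a discontinuous hard-limiting activation function for quadratic programming," *IEEE Trans. Neural Netw.*, vol. 19, no. 4, pp. 558–570, 2008.

[7] S. Li, Y. Li, and Z. Wang, "A class of finite-time dual neural networks for solving quadratic programming problems and its k-winners-take-all application," *Neural Netw.*, vol. 39, pp. 27–39, 2013.

[8] X. Hu and J. Wang, "An improved dual neural network for solving a class of quadratic programming problems and its k-winners-take-all application," *IEEE Trans. Neural Netw.*, vol. 19, no. 12, pp. 2022–2031, 2008.

[9] Q. Liu, C. Dang, and J. Cao, "A novel recurrent neural network with one neuron and finite-time convergence for k-winners-take-all operation," *IEEE Trans. Neural Netw.*, vol. 21, no. 7, pp. 1140–1148, 2010.

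[10] R. Arora, A. Basu, P. Mianjy, and A. Mukherjee, "Understanding deep neural networks with rectified linear units," in *Proc. ICLR*, 2018.

[11] E. K. Ryu, "Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting," *Math. Program.*, vol. 182, pp. 233–273, 2020.

[12] Y. Malitsky and M. K. Tam, "Resolvent splitting for sums of monotone operators with minimal lifting," *Math. Program.*, vol. 201, pp. 231–262, 2023.

[13] C. Hertrich, A. Basu, M. Di Summa, and M. Skutella, "Towards lower bounds on the depth of ReLU neural networks," *SIAM J. Discrete Math.*, vol. 37, no. 2, pp. 997–1029, 2023.

[14] C. Hertrich and G. Loho, "Neural networks and (virtual) extended formulations," arXiv:2411.03006, 2024.

[15] G. Kron, *Diakoptics: The Piecewise Solution of Large-Scale Systems*. London, U.K.: Macdonald, 1963.

[16] J.-M. Peng, "Equivalence of variational inequality problems to unconstrained minimization," *Math. Program.*, vol. 78, pp. 347–355, 1997.

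[17] N. Yamashita, K. Taji, and M. Fukushima, "Unconstrained optimization reformulations of variational inequality problems," *J. Optim. Theory Appl.*, vol. 92, pp. 439–456, 1997.

[18] P. L. Roe, "Characteristic-based schemes for the Euler equations," *Annu. Rev. Fluid Mech.*, vol. 18, pp. 337–365, 1986.

[19] M. Furst, J. B. Saxe, and M. Sipser, "Parity, circuits, and the polynomial-time hierarchy," *Math. Syst. Theory*, vol. 17, pp. 13–27, 1984.

[20] L. G. Valiant, "Graph-theoretic arguments in low-level complexity," in *Proc. MFCS*, 1977, pp. 162–176.

[21] S. V. Lokam, "Complexity lower bounds using linear algebra," *Found. Trends Theor. Comput. Sci.*, vol. 4, no. 1–2, pp. 1–155, 2009.
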